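# How Long Must Payments Wait? Online Mechanism Design with Hidden-State Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

Parkes and Singh showed that when types are independent, the payments of an efficient online mechanism need not wait for the horizon. We determine how far this extends when arrivals follow a known, time-homogeneous hidden Markov process with $S\ge2$ states that is unaffected by decisions. If the center can stall and transfers may have either sign, the optimal policy can be implemented with each payment fixed $S-1$ periods after the agent's report. With one period less, a single appreciating item can hold every Bayes-Nash truthful mechanism to an $O(S/T)$ fraction of the optimal value over $T$ periods. For fixed $S$, total value at most 1 and a delay of $S-1\le\ell\le T$ periods, payments of order $(T/\ell)^{S-1}$ are sufficient and in the worst case necessary. For one item and one impatient bidder per period, with values i.i.d. from a hidden distribution, immediate payments guarantee exactly the secretary constant, which tends to $1/e$. There, one period of delay restores efficiency.

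## 1 Introduction

An online mechanism makes a sequence of decisions for self-interested agents who come and go. Parkes and Singh [1] implement the optimal policy of the underlying Markov Decision Process (MDP) in two ways. The *delayed* VCG mechanism settles all accounts at the horizon. The *online* VCG mechanism replaces the realized future by its expectation, so that an agent can pay before leaving.

This replacement relies on independence. If today's arrivals are informative about tomorrow's, a false report corrupts the center's forecast, and the agent knows in which direction. Delayed payments survive this difficulty, while online payments need not. But a center can rarely keep every account open until the horizon. We therefore ask how long it must wait, and what it loses if it cannot wait that long.

We take arrivals to be generated by a hidden Markov process with $S$ states, under the assumptions of Section 2. The *lag* of a mechanism is the time from a report to its payment. Its *stake* is its largest transfer, when total value is at most 1. Our main contribution is three lower bounds, each with a matching mechanism.

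**lag.** Lag $S-1$ always permits efficiency. At lag $S-2$, with one item and impatient bidders whose values may vary with time, the worst-case fraction of the optimal value that can be obtained is $\Theta(S/T)$, for $T\ge4(S-1)$.

**learning.** Suppose the hidden state never changes, and one item is offered to one impatient bidder per period, with conditionally i.i.d. values. Over all $S$, the worst-case fraction at lag 0 equals the optimal success probability in the secretary problem. Lag 1 permits efficiency.

**stake.** For fixed $S$ and $S-1\le\ell\le T$, the worst-case stake needed for efficiency is $\Theta((T/\ell)^{S-1})$. Settling for a constant fraction of the optimal value does not reduce this order.

The benchmark is always the optimal *online* policy, so every loss is due to incentives.

### 1.1 Related Work

The delayed VCG mechanism originates with Friedman and Parkes [2]. Gershkov and Moldovanu [3] showed that learning about demand can make the efficient policy unimplementable with online payments, and later studied second-best policies [4]. Gershkov, Moldovanu and Strack [5] treat strategic arrival times. That payments contingent on later reports can restore efficiency is known [3, 6]. Liu [7] and Noda [8] construct such payments under conditions on the correlation, in the tradition of Crémer and McLean [9]. We impose no rank condition. To our knowledge, this literature does not determine the worst-case lag, stake or welfare loss.

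Correa et al. [10] and AmaniHamedani et al. [11] prove $1/e$ barriers for unknown i.i.d. values against the *offline* optimum. We borrow a rare dominant value from the former and nested supports from the latter. In our instance an online policy can nearly match the offline optimum, and only truthfulness prevents it.

Lemma 2 is classical [12], and underlies the core tests of predictive state representations [13]. Lemma 3 is a summed form of the matrix product bound conjectured by Epperlein and Wirth [14]; see [15] for its resolution. These lemmas and inequality (8) serve as tools, and we claim no novelty for them.

## 2 Preliminaries

There are $T$ periods, finitely many feasible decisions at each history, and a finite set of *marks*. The mark and arrival period of agent $i$ determine its departure period and its value $v_i(k)\ge0$ for each decision sequence $k$. Only decisions during its stay matter to it. An agent is *impatient* if it departs in its arrival period. Agents maximize expected value minus payment. We scale values so that total reported value is always at most 1.

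A *batch* is the finite multiset of marks arriving in one period.¹ An *$S$-state arrival process* consists of an initial distribution on $S$ hidden states and a nonnegative $S\times S$ matrix $A_b$ for each batch $b$, with $\sum_bA_b$ stochastic. From state $s$, the process produces batch $b$ and moves to $s'$ with probability $A_b(s,s')$. The process is common knowledge, is the same in every period, and is unaffected by decisions. We assume $S\ge2$.

For a word $w=b_1\cdots b_n$ write $A_w=A_{b_1}\cdots A_{b_n}$. From state $s$, the next $n$ batches equal $w$ with probability $(A_w\mathbf 1)_s$. Let $E_s$ denote the corresponding expectation.

**Example.** A coffee house allocates WiFi channels [2], and the hidden state records whether a conference is in town. A high bid raises the center's forecast, so the center may refuse that bid although it would have accepted a lower one.

Histories of reports and decisions are the states of an MDP. Let $\pi^*$ maximize expected total value from every history of positive probability, and extend it feasibly to the other histories. Call its expected value OPT. A mechanism that attains OPT is *efficient*.

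An agent may report any mark, once, during its stay. It may also stay silent and pay nothing. As in [1], it knows the earlier reports. It also sees earlier decisions, but not the hidden state or the payments of others. We keep the *stalling* assumption of [1] in the following form: whatever the center would do after a false, late or missing report remains feasible after the truthful one.

**Definition 1 (BNIC)** *A mechanism is Bayes-Nash incentive compatible if, after every history of positive probability, an immediate truthful report is optimal for an arriving agent when the others are truthful.*

**Definition 2 (lag and stake)** *A mechanism has lag $\ell$ if the payment for a report in period $t$ is determined by the end of period $\min(t+\ell,T)$. Its stake is the supremum of the absolute values of its payments.*

Mechanisms may randomize, and payments are integrable and may be negative. For impatient agents, the online VCG mechanism has lag 0. Our lower bounds use only misreports of value, so they also hold when arrival times are public.

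Let $W(\hat\theta)$ be the total reported value when $\pi^*$ runs on reports $\hat\theta$, and let $W_{-i}(\hat\theta)$ be the part that goes to agents other than $i$. The delayed VCG mechanism charges agent $i$ the amount $W(\hat\theta_{-i})-W_{-i}(\hat\theta)$ at the horizon. The argument of [1] for this mechanism does not need independence.

**Lemma 1** *The delayed VCG mechanism is efficient and BNIC, with stake at most 1.*

**Proof.** Both terms of the payment lie in $[0,1]$. When the others are truthful, the utility of agent $i$ under any strategy is the true total value minus $W(\theta_{-i})$. The agent cannot affect the second term. By stalling, a center that receives the truthful report can simulate any deviation. A profitable deviation would therefore improve on $\pi^*$ at a history of positive probability. $\square$

## 3 The Lagged VCG Mechanism

We replace the delayed payment by a function of the next few batches that has the same expectation *in every hidden state*. The agent's beliefs about the state then become irrelevant.

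**Lemma 2 (core tests)** *Let $\ell\ge S-1$. For every bounded function $F$ of the next $n$ batches, there is a bounded function $\varphi$ of the next $\ell$ batches with $E_s\varphi=E_sF$ for all $s$.*

**Proof.** Let $V_n$ be the span of the vectors $A_w\mathbf 1$ with $|w|=n$. Since $\sum_bA_b\mathbf 1=\mathbf 1$, we have $V_n\subseteq V_{n+1}$. Also $V_{n+1}$ is spanned by the spaces $A_bV_n$, so the chain is constant once two consecutive terms agree. It starts at dimension 1, and is therefore constant from $V_{S-1}$ on. Thus $(E_sF)_s=\sum_wF(w)A_w\mathbf 1$ lies in $V_\ell$. Expand it in a fixed basis of vectors $A_u\mathbf 1$ with $|u|=\ell$. Let $\varphi(u)$ be the coefficient of $A_u\mathbf 1$, and set $\varphi=0$ on all other words. $\square$

Because the basis is fixed, $\varphi$ is bounded uniformly over all $F$ with $|F|\le1$.

**Definition 3 (lagged VCG mechanism)** *Follow $\pi^*$. For a report in period $t<T-\ell$, fix the history through $t$ and regard the delayed VCG payment as a function $F$ of the later batches. In period $t+\ell$, charge $\varphi$ evaluated on the $\ell$ intervening batches, where $E_s\varphi=E_sF$ for all $s$. For later reports, charge the delayed VCG payment.*

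**Theorem 1** *For every $S$-state arrival process, every domain with stalling and every $\ell\ge S-1$, the lagged VCG mechanism is efficient and BNIC, with lag $\ell$.*

**Proof.** Fix any strategy of agent $i$, with the others truthful. Suppose it reports in period $t<T-\ell$, and condition on everything through that period, including the hidden state $s$ at its end. All later reports come from other agents, so they follow the arrival process started at $s$. The conditional expected payment is $E_s\varphi=E_sF$. Every strategy therefore has the same expected utility as in the delayed mechanism, and Lemma 1 applies. $\square$

The mechanism has the same interim utilities and expected revenue as delayed VCG. It need not be ex post individually rational or free of deficits.

## 4 A Lower Bound on Lag and Stake

The next result applies to every policy and payment rule. The center has one item, which appreciates at a constant rate. It would like to sell to the last bidder, but the last bidder is recognized by having a low value.

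**Theorem 2** *Let $2<K\le T/(S-1)$. There is an $S$-state instance with one item, impatient bidders and two marks in which every BNIC mechanism with lag $\ell$, stake $B$ and value greater than $\frac{8}{K-2}\mathrm{OPT}$ satisfies*

$$\ell\ge S-1\qquad\text{and}\qquad B>2^{-K-3}\left(\frac{T}{eK\ell}\right)^{S-1}.$$

**Proof.** Put $r=S-1$ and $p=Kr/T$. The states are $1,\dots,r$ and an absorbing *closed* state with no arrivals. The process starts in state $r$. Until it closes, a *tick* occurs in each period with probability $p$, and nothing happens otherwise.

- A tick in state $j>1$ moves the process to $j-1$.
- A tick in state 1 produces one bidder, whose mark is $H$ or $L$ with equal probability. After $H$ the process returns to state $r$. After $L$ it closes.

Set $z=2^{1/r}$, $\beta=(1-p+p/z)^{-1}$ and $q_t=2^{-K}\beta^t$. In period $t$, an $H$ bidder values the item at $q_t$ and an $L$ bidder at $q_t/2$. The weighted AM-GM inequality gives $\beta\le z^p$, so $q_t\le1$.

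*The optimal value.* Extend the ticks and marks to infinite independent sequences, and let $t_j$ be the time of tick number $jr$. Put $p'=p\beta/z$, so that $p'\ge p/2$ and $1-p'=\beta(1-p)$. For every gap length $g\ge1$,

$$\beta^g\,p(1-p)^{g-1}=z\,p'(1-p')^{g-1}.\tag{1}$$

Multiplying (1) over $jr$ gaps and summing gives

$$2^{-j}E\big[\beta^{t_j}\mathbb 1\{t_j\le T\}\big]=\Pr[\mathrm{Bin}(T,p')\ge jr].$$

The first $L$ mark is the $j$th mark with probability $2^{-j}$. Selling to that bidder shows that

$$\mathrm{OPT}\ge2^{-K-1}E\left\lfloor\frac{\mathrm{Bin}(T,p')}{r}\right\rfloor\ge2^{-K}\,\frac{K-2}{4}.\tag{2}$$

*Sales to high bidders.* Fix a BNIC mechanism. Let $\lambda_t$ be the probability of an arrival in period $t$, so $\sum_t\lambda_t\le2$. Let $x_t(\theta)$ be the probability that a bidder arrives in period $t$ and would win by reporting $\theta$. Its mark is independent of the past, so a truthful sale to mark $\theta$ in period $t$ has probability $x_t(\theta)/2$.

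By (1), $Z_j=\beta^{t_j}\mathbb 1\{\text{the first }j\text{ marks are }H\}$ is a nonnegative martingale with $Z_0=1$. Whether bidder $j$ wins depends only on the first $j$ arrivals and the mechanism's coins. Optional stopping gives

$$\sum_tq_t\,x_t(H)/2\le2^{-K}.\tag{3}$$

*Incentives.* After an $L$ bidder, the next $\ell$ batches are empty. After an $H$ bidder they are empty except with probability

$$\gamma=\Pr[\mathrm{Bin}(\ell,p)\ge r]\le\binom{\ell}{r}p^r\le\left(\frac{eK\ell}{T}\right)^r.$$

For a fixed history and report, the expected payments of the two true marks thus differ by at most $2B\gamma$. If $\ell<r$ they are equal, and we read $B\gamma$ as 0 even when $B$ is infinite. Adding the constraints that neither mark imitates the other, and averaging over histories, yields

$$\frac{q_t}{2}\big(x_t(L)-x_t(H)\big)\le4B\gamma\lambda_t.$$

With (3), the value of the mechanism is

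$$\sum_tq_t\left(\frac{x_t(H)}2+\frac{x_t(L)}4\right)\le\frac34\sum_tq_tx_t(H)+4B\gamma\le\frac32\,2^{-K}+4B\gamma.$$

If $B\gamma\le2^{-K-3}$, this is at most $2^{1-K}$, which by (2) is at most $\frac8{K-2}\mathrm{OPT}$. A better mechanism therefore has $B\gamma>2^{-K-3}$, and both conclusions follow. $\square$

**Corollary 3** *Let $T\ge4(S-1)$. Over $S$-state instances with one item and impatient bidders, the fraction of OPT that BNIC mechanisms with lag $S-2$ can guarantee lies between $1/\lceil T/(S-1)\rceil$ and $16(S-1)/T$.*

**Proof.** For the upper bound take $K=T/(S-1)$ in Theorem 2. For the lower bound, divide time into blocks of at most $S-1$ periods, and choose the block in which $\pi^*$ earns the most in expectation. Permit sales only in that block and follow the optimal restricted policy, which earns at least as much. Bidders outside the block receive and pay nothing, so truth is optimal for them. Bidders inside make their delayed VCG payments for the restricted problem, which are known when the block ends. The proof of Lemma 1 applies to them. $\square$

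## 5 Learning a Fixed Distribution

We now turn to the single-item learning problem of the kind studied in [3, 4]. A hidden state $s$ is drawn once from a known prior on a finite set, of any size. One impatient bidder arrives in each period, with a value drawn independently from a finitely supported distribution $f_s$. Values no longer vary with time.

Let $c_T$ be the optimal probability of selecting the best of $T$ candidates in the classical secretary problem. It tends to $1/e$. Buchbinder, Jain and Singh [16] show, in the variables $\alpha_t/t$, that

$$c_T=\max\Big\{\frac1T\sum_{t=1}^T\alpha_t\ :\ \alpha\ge0,\ \ \alpha_t+\sum_{u<t}\frac{\alpha_u}{u}\le1\text{ for all }t\Big\}.\tag{4}$$

**Theorem 4** *In this model, for every $T$, the largest fraction of OPT that BNIC mechanisms with lag 0 can guarantee over all instances is exactly $c_T$.*

**Proof.** For the guarantee, use the optimal secretary rule as a posted price, as in [17]. Reject a fixed number of bidders, and sell to the first later bidder who beats them all, breaking ties by independent random tags. Charge the highest value among those initial bidders, or zero if there are none. This is truthful and has lag 0. The tagged values arrive in uniformly random order, so the rule earns at least $c_T$ times the expected maximum value.

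*The instance.* Fix $N$ and $0<\eta<1/2$, and put $M=\eta^{-2}$ and $H_N=\sum_{s\le N}1/s$. State $s\in\{1,\dots,N\}$ has prior probability proportional to $M^{-s-1}/(sH_N)$. We compute with these unnormalized weights and with unscaled values, which does not affect ratios. In state $s$, each bidder is of one of two kinds.

- With probability $\eta$ it is a *peak*, with value $M^{s+1}$.
- Otherwise it is *ordinary*, with value $2M^j$ for a uniform *level* $j\in\{1,\dots,s\}$.

A peak can be recognized from its value. Selling to the first peak gives $\mathrm{OPT}\ge\eta T-(\eta T)^2$.

*Incentives.* Fix a BNIC mechanism with lag 0 and a sequence of earlier reports. The expected payment for the next report does not depend on the bidder's true value. Adding two incentive constraints shows that the probability of a sale is nondecreasing over the values that can occur next. In particular, if $s<N$ and the earlier bidders were ordinary with levels at most $s$, an ordinary bidder of level $s+1$ wins at least as often as the peak of state $s$.

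Suppose the first $t-1$ bidders are ordinary, with independent uniform levels in $\{1,\dots,s\}$. Let $a_t(s)$ be the probability of a sale in period $t$ if bidder $t$ is the peak of state $s$. Let $b_t(s)$ be this probability if bidder $t$ is another such ordinary bidder. Write $\bar a_t$ and $\bar b_t$ for their averages with weights $1/(sH_N)$. There is one item, so

$$\bar a_t+\sum_{u<t}\bar b_u\le1.\tag{5}$$

Draw $t$ uniform levels from $\{1,\dots,s'\}$, and let $s<s'$. With probability $s^{t-1}/s'^{\,t}$, the first $t-1$ are at most $s$ and the last equals $s+1$. These events are disjoint for different $s$, so monotonicity gives $b_t(s')\ge\sum_{s<s'}a_t(s)s^{t-1}/s'^{\,t}$. Hence

$$\begin{aligned}
H_N\bar b_t&\ge\sum_{s=1}^Na_t(s)\,s^{t-1}\sum_{s'=s+1}^Ns'^{\,-t-1}\\
&\ge\frac1t\sum_{s=1}^Na_t(s)\,s^{t-1}\big[(s+1)^{-t}-(N+1)^{-t}\big]\ \ge\ \frac{H_N\bar a_t}{t}-2.
\end{aligned}$$

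The second step compares a sum with an integral. The third uses $a_t(s)\le1$, the bound $s^{t-1}(s+1)^{-t}\ge\frac1s-\frac{t}{s(s+1)}$, and $\sum_{s\le N}s^{t-1}\le(N+1)^t$.

Substituting in (5) shows that $\bar a/(1+2T/H_N)$ is feasible in (4). Therefore $\sum_t\bar a_t\le Tc_T(1+2T/H_N)$.

*The value.* Sales to ordinary bidders contribute at most $2/M=2\eta^2$. Sales to the first peak contribute at most $\eta\sum_t\bar a_t$, and sales to later peaks at most $(\eta T)^2$. For $\eta<1/T$, the ratio to OPT is thus at most

$$\frac{c_T(1+2T/H_N)+\eta T+2\eta/T}{1-\eta T}.$$

This tends to $c_T$ as $\eta\to0$ and $N\to\infty$. $\square$

So with online payments, knowing the prior and solving the MDP give no better worst-case guarantee than a rule that ignores the prior. A single further report removes the loss.

**Theorem 5** *In this model there is an efficient BNIC mechanism with lag 1, whatever the number of states.*

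**Proof.** Follow $\pi^*$. Fix earlier reports of positive probability, with posterior $\rho$ on states, and a report in period $t<T$. Let $g(s)$ be the expected delayed VCG payment for this report in state $s$. Choose $\varphi$ to minimize the least-squares objective

$$\sum_s\rho(s)\Big(\sum_vf_s(v)\varphi(v)-g(s)\Big)^2,$$

and charge $\varphi$ evaluated at the next report. The first-order condition for the variable $\varphi(v)$ is

$$\sum_s\rho(s)f_s(v)\big(E_s\varphi-g(s)\big)=0.$$

A bidder with true value $v$ has posterior proportional to $\rho(s)f_s(v)$. Every true value therefore expects the same payment, for every report, as under delayed VCG. The last bidder makes its delayed VCG payment. Lemma 1 completes the proof. $\square$

## 6 The Size of Payments

We return to general $S$-state processes. The basis in Lemma 2 may be nearly singular, which suggests that weak correlation could force arbitrarily large payments. In fact the order in Theorem 2 is the worst possible. Below, $x$ denotes a row vector in $\mathbb R^S$.

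**Lemma 3 (product bound)** *Let $(A_b)$ be an $S$-state arrival process, and let $\nu$ be a seminorm with $\sum_b\nu(xA_b)\le\Lambda\nu(x)$ for all $x$, where $\Lambda\ge1$. Then for $n\ge1$,*

$$\sum_{|w|=n}\nu(xA_w)\le4S^2(3S^2n\Lambda)^{S-1}\nu(x).$$

**Proof.** The $\ell_1$ norm $|x|$ satisfies $\sum_{|w|=k}|xA_w|\le|x|$ for all $k$. By adding $\delta|x|$ to $\nu$ and letting $\delta\to0$, we may assume that $\nu$ is a norm.

By John's theorem, each of these two norms is within a factor $\sqrt S$ of a Euclidean norm. Two Euclidean norms have a common orthogonal basis. After rescaling, we obtain coordinates $y$ and weights $0<\sigma_1\le\dots\le\sigma_S$ with

$$\sum_i|y_i|\le\nu(x)\le S\sum_i|y_i|,\qquad\sum_i\sigma_i|y_i|\le|x|\le S\sum_i\sigma_i|y_i|.$$

Write all matrices in these coordinates. For a family $G=(G_b)$ and positive weights $\tau$, define

$$\|G\|_\tau=\max_i\sum_{b,j}|G_b(i,j)|\,\tau_j/\tau_i.$$

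Add families termwise, and let $GG'$ be the family of all products $G_bG'_c$. The norm is subadditive and submultiplicative. Writing $\mathbf 1$ for unit weights, we have $\|A\|_{\mathbf 1}\le S\Lambda$, and $\|A^k\|_\sigma\le S$ for all $k$.

If $\|G^k\|_\tau\le m$ for $0\le k\le n$ and $\|E\|_\tau\le\epsilon$, then expanding by the positions of the factors $E$ gives

$$\|(G\pm E)^k\|_\tau\le m(1+m\epsilon)^k\qquad(k\le n).\tag{6}$$

Put $R=3S^2n\Lambda$. Split the indices into consecutive groups, cutting wherever $\sigma_{i+1}/\sigma_i>R$. Define $\tau_1=1$ and $\tau_{i+1}/\tau_i=\min(R,\sigma_{i+1}/\sigma_i)$. Write $A=U+E$, where $E$ holds the entries $(i,j)$ with $j$ in an earlier group than $i$.

On those entries both $\sigma_j/\sigma_i$ and $\tau_j/\tau_i$ are at most $1/R$. So $\|E\|_\sigma$ and $\|E\|_\tau$ are at most $1/(3Sn)$. By (6), $\|U^k\|_\sigma\le2S$ for $k\le n$.

The matrices in $U^k$ are block upper triangular, and $\tau_j/\tau_i\le\sigma_j/\sigma_i$ on their nonzero entries. Thus $\|U^k\|_\tau\le2S$. Using (6) again, $\|A^n\|_\tau\le2Se^{2/3}\le4S$. Since $1\le\tau_i\le R^{S-1}$, we get $\|A^n\|_{\mathbf 1}\le4SR^{S-1}$. Returning to $\nu$ costs one more factor $S$. $\square$

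**Theorem 6** *Under the assumptions of Theorem 1, with $S-1\le\ell\le T$, the lagged VCG payments can be chosen with stake at most $C_S(T/\ell)^{S-1}$, where $C_S$ depends only on $S$.*

**Proof.** Let $D_j(x)=\sum_{|w|=j}|xA_w\mathbf 1|$. This is nondecreasing in $j$ and at most $|x|$. Put $\Lambda=8S^2(3S^3)^{S-1}$ and $\nu(x)=\sum_{j\ge0}\Lambda^{-j}D_j(x)$. Then

$$\sum_{|w|=n}\nu(xA_w)=\Lambda^n\sum_{j\ge n}\Lambda^{-j}D_j(x).\tag{7}$$

Taking $n=1$ verifies the hypothesis of Lemma 3. Taking $n=S$ and applying the lemma gives $\sum_{j\ge S}\Lambda^{-j}D_j(x)\le\nu(x)/2$. Hence $\nu(x)\le2\sum_{j<S}\Lambda^{-j}D_j(x)\le4D_{S-1}(x)$. The right side of (7) is at least $D_n(x)$, so

$$D_n(x)\le16S^2(3S^2n\Lambda)^{S-1}D_{S-1}(x).$$

Apply this to the process whose single step consists of $m=\lfloor\ell/(S-1)\rfloor$ periods, with $n=\lceil T/m\rceil\le4ST/\ell$. For the original process, with $C_S=16S^2(12S^3\Lambda)^{S-1}$, we obtain

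$$D_T(x)\le C_S(T/\ell)^{S-1}D_\ell(x).\tag{8}$$

Now take $F$ from Definition 3, so $|F|\le1$, and let $g=(E_sF)_s$. Then $|xg|\le D_T(x)$. By (8), the map $(xA_u\mathbf 1)_{|u|=\ell}\mapsto xg$ is a well-defined linear functional on a subspace of $\ell_1$, with norm at most $C_S(T/\ell)^{S-1}$. By the Hahn-Banach theorem it is represented by a function $\varphi$ with the same bound on $|\varphi|$. Taking $x$ to be each coordinate vector gives $E_s\varphi=E_sF$. $\square$

For any fixed fraction $\alpha\in(0,1]$, choose $K>2+8/\alpha$ in Theorem 2. Once $T\ge K(S-1)$, Theorems 2 and 6 show that the worst-case stake needed to obtain $\alpha\cdot\mathrm{OPT}$ is $\Theta((T/\ell)^{S-1})$, with constants depending only on $S$ and $\alpha$. In particular, a bounded stake requires a lag proportional to $T$, even with two hidden states.

## 7 Discussion

Under independence, the delayed and online VCG mechanisms provide the same incentives. With $S$ hidden states they are separated by a worst-case lag of exactly $S-1$ periods. A shorter lag can lose almost all of the value, and a longer one reduces the required stake at a polynomial rate whose exponent is again $S-1$.

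Two questions remain open. First, our upper bound has $C_S=\exp(O(S^2\log S))$, far from the constant in the lower bound, so the stake is determined only for fixed $S$. Second, we have assumed that decisions do not affect the hidden state or what is observed about it. Without that assumption, the reports needed to settle an account might appear only after decisions that the optimal policy would never take.

## Footnotes

¹ Names serve only to address decisions and payments, and carry no information. Payments are averaged over any tie-breaking among identical reports.
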